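# When Model Differentiation Meets Overtaking: A Third-Best Law for Federated Learning Oligopolies With Uniform Valuations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Competitors that train one model by federated learning (FL) end up with similar accuracies, and price competition then erodes their revenues. Huang, Dachille, and Liu proposed that they degrade their models to restore quality differences. We ask how much revenue degradation can restore when an organization may also overtake a rival. We work in their market, with valuations uniform on $[0,1]$, zero costs, and one round of pricing, but allow any $N\ge3$ organizations with arbitrary accuracies. We prove a third-best law: in every correlated equilibrium of the degradation game, expected total revenue lies between $\Delta/81$ and $20\Delta/3$, where $\Delta$ is the accuracy gap between the best and the third-best undegraded model. Hence three copies of the best model force all revenues to zero. If the organizations commit in advance to a lottery, positive revenue returns, but with $N$ equal models the best achievable total decays exponentially in $N$. Finally, suppose that the organizations are identical, that FL improves accuracy, and that a breakaway group leaves the others training alone. Without commitment, pairs are then the only FL coalitions that no subgroup wants to leave.**

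***Index Terms*—Business competition, correlated equilibrium, federated learning (FL), model differentiation, vertical differentiation.**

## I. INTRODUCTION

### A. Motivations

Huang, Dachille, and Liu [1] study three organizations that may train together and then compete in prices. To soften this competition, their Algorithm 1 lets each organization lower its accuracy. The best organization keeps its model, the middle one moves to the midpoint of its rivals, and the worst one copies the gap between the other two.

This rule has a continuum of fixed points. Every feasible ladder of accuracies $(A,\,A-a,\,A-2a)$, where $A$ is the best available accuracy, is one of them. By the price formula in [1, Prop. 2], with valuations scaled to $[0,1]$, the ladder pays
$$\left(\tfrac{49}{144}\,a,\ \tfrac{1}{18}\,a,\ \tfrac{1}{144}\,a\right).$$
All three organizations therefore prefer a wider ladder.

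In [1, Table VII], the grand coalition stops at accuracies $86.81\%$, $86.68\%$, and $86.55\%$, and it is not the stable outcome. The widest ladder would multiply each of its revenues by more than 300. It thus appears that a better starting point would rescue full collaboration.

The obstacle is a move that the rule does not consider. On a wide ladder, the worst organization can jump to accuracy $A-a/2$, which quadruples its revenue. This rules out one ladder. It does not rule out randomized degradation, private recommendations from the FL server, or other arrangements of more organizations.

*Question 1:* How much revenue can any model differentiation mechanism restore if organizations are free to overtake each other?

The answer depends, up to universal constants, on one number. Without differentiation, total revenue is of the order of the gap between the best and the *second*-best model. With any self-enforcing mechanism, it is of the order of the gap between the best and the *third*-best model.

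*Question 2:* Does advance commitment remove this limit, and which FL coalitions can be stable?

### B. Key Contributions

All results assume uniform valuations, zero costs, and one round of pricing.

1) *Third-Best Law:* We determine the expected revenue of every correlated equilibrium up to constants that depend neither on $N$ nor on the accuracies (Theorem 1). The upper bound holds almost surely.
2) *Overtaking Lemma:* An organization with two rivals above it does at least as well by making one explicit random jump, and strictly better if its revenue was positive. The same jump works wherever its rivals are (Lemma 4).
3) *Value of Commitment:* In the best coarse correlated equilibrium, the gap to the $n$th-best model counts with weight $e^{-\Theta(n)}$ (Theorem 2).
4) *Stability Analysis:* When a breakaway group leaves the others training alone, we give a necessary condition for a coalition to be stable. For identical organizations it limits the coalition's size (Theorem 3).

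Section II reviews earlier work, and Section III sets up the model. Section IV treats pricing. Section V answers Question 1, and Sections VI and VII answer Question 2. Section VIII discusses scope, and Section IX concludes. The proofs are in the Appendix.

## II. RELATED WORK

### A. Business Competition in FL

The market and the idea of degrading a federated model come from [1]. Werner *et al.* [2] show that full sharing destroys revenue in a duopoly, and they design a sharing scheme under which neither firm loses revenue. Other demand models are studied in [3], [4], and [5]. These four papers concern who receives which data or updates. We study what organizations do with models that they already hold.

### B. Vertical Differentiation

The closest result is due to Shaked and Sutton [6]. They show that quality competition among three or more firms eliminates profit. Their firms share one quality range and use pure strategies, and tastes are so concentrated that at most two firms can sell. In our market, any number of organizations with distinct qualities all earn positive revenue.

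Theorem 1 gives the zero-profit conclusion in this market and extends it to mixed and correlated play. It also shows how the conclusion changes with unequal quality limits. We know of no earlier bound of this kind. Duopoly behaves differently: it has profitable pure equilibria [7] and mixed equilibria [8].

### C. Correlated Play in Price Competition

In homogeneous Bertrand markets, correlated equilibria are competitive [9]. Coarse correlated equilibria can be profitable, with profits that decay exponentially in the number of firms [10], [11]. We borrow two ideas from this literature: examining the extreme point of an equilibrium's support, and using equal-revenue lotteries. The undercutting argument does not carry over, because moving just above a rival in quality earns almost nothing. Lemma 4 replaces it.

## III. SYSTEM MODEL

### A. Organizations and Customers

There are $N\ge3$ organizations. After training, their accuracies are $1\ge A_1\ge\dots\ge A_N\ge0$. Organization $n$ may offer any accuracy $\tilde A_n\in[0,A_n]$ at no cost. We describe this choice by the *depth* $x_n=A_1-\tilde A_n$. Define
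$$d_n=A_1-A_n,\qquad d_{N+1}=A_1,\qquad \Delta=d_3=A_1-A_3 .$$
The feasible depths of organization $n$ form the interval $[d_n,d_{N+1}]$. "Above" always means at a smaller depth.

A unit mass of customers has valuations $\theta$ uniform on $[0,1]$. Each buys from an organization that maximizes $\theta\tilde A_n-p_n$, with ties split equally. Serving customers costs nothing. This is the market of [1] under its Assumption 1, with $\theta_{\max}=1$.

### B. Model Differentiation Mechanisms

Depths are chosen simultaneously and become public. The organizations then play a pure Nash equilibrium in prices $p_n\ge0$. Lemma 1 shows that the resulting revenues $R_n(\boldsymbol x)$ are well defined.

*Definition 1:* A *mechanism* is a probability distribution over feasible depth profiles $\boldsymbol x$.

1) It is *self-enforcing* if $\mathbb E R_n(\boldsymbol x)\ge\mathbb E R_n(\phi(x_n),\boldsymbol x_{-n})$ for every $n$ and every measurable map $\phi$ into the feasible depths of $n$.
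2) It is *acceptable* if this holds for every constant $\phi$.

These are the correlated equilibria [12] and the coarse correlated equilibria [13] of the depth game. In the first case, the server privately recommends a depth, and no organization wants to disobey. In the second, each organization agrees before the draw to be bound by it. By averaging, both conditions also cover randomized deviations.

Every mixed Nash equilibrium is self-enforcing. One exists by Glicksberg's theorem [14]: a game with finitely many players, compact metric strategy sets, and continuous payoffs has a mixed equilibrium.

## IV. PRICE COMPETITION

Write $z_1\le z_2\le\cdots\le z_N$ for the sorted depths, and let $g=z_2-z_1$.

*Lemma 1:* Pure price equilibria exist, and all give the same revenues. These revenues are continuous and homogeneous of degree one in $\boldsymbol x$. Moreover:

1) An organization earns zero if and only if two organizations share a depth at or above its own. Its revenue is at most its distance to any organization below it.
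2) The top organization earns between $g/4$ and $4g/9$, and no other earns more. The lowest price at depth $z_1$ is at most $2g/3$. Total revenue is at most $5g/9$.

Without differentiation, total revenue is therefore of order $A_1-A_2$.

Now fix one organization. Let its rivals have depths $0\le y_1\le\dots\le y_{N-1}$, and put $y_N=\infty$ and $h_j=y_{j+1}-y_j$. Let $u(t)$ be its revenue at depth $t\ge0$, whether or not $t$ is feasible. Starting from $I_1=1$ and $\alpha_1=0$, and as long as the rivals' depths are distinct, define
$$I_{j+1}=\frac{I_j}{2+\alpha_jh_j},\qquad \alpha_{j+1}=\frac{3+2\alpha_jh_j}{h_j(2+\alpha_jh_j)},\qquad U_j(t)=\frac{I_j^2\,(t-y_j)}{\big(3+2\alpha_j(t-y_j)\big)^2}.$$
Also let $\chi(s)=9(1-s)/(3+s)^2$, which decreases on $[0,1]$.

*Lemma 2:*

1) For $t<y_1$, $u(t)$ is decreasing and at least $(y_1-t)/4$.
2) Suppose $y_1<\dots<y_j<t<y_{j+1}$, and let $s=(t-y_j)/h_j$. Then
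$$\chi(s)\,U_j(t)\le u(t)\le(1-s/2)\,U_j(t).\tag{1}$$
If $j=1$, then also $u(t)\le(1-s)U_1(t)$.
3) If $y_1<\dots<y_{j+1}\le t$, then
$$U_{j+1}(t)\le\frac{I_j^2h_j^2}{4(t-y_j)(3+2\alpha_jh_j)^2}\le\frac{U_j(t)}4.\tag{2}$$

The function $U_j(t)$ is the revenue the organization would earn if only the first $j$ rivals existed. By (2), each further rival above it divides this quantity by at least four. In particular, $u(t)\le U_j(t)$ whenever $y_1<\dots<y_j\le t$.

We have $U_1(t)=(t-y_1)/9$ and $U_2(t)=h_1^2(t-y_2)/(36(t-y_1)^2)$. Hence, for $h_1>0$ and $t\ge y_1$,
$$u(t)\le h_1\,f\Big(\frac{t-y_1}{h_1}\Big),\qquad f(s)=\begin{cases}s(1-s)/9,&0\le s\le1,\\[2pt](s-1)/(36s^2),&s>1.\end{cases}\tag{3}$$

The next lemma gives a revenue guarantee. For $y\le r$, define
$$v_{y,r}(t)=\begin{cases}(y-t)/4,&t\le y,\\[2pt] (r-t)\,\dfrac{s}{(3+s)^2}\ \text{ with } s=\dfrac{t-y}{r-y},&y<t<r.\end{cases}$$

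*Lemma 3:* Suppose that all rivals have depth at least $r$, except possibly one at depth $y\le r$. Then $u(t)\ge v_{y,r}(t)$ for $t<r$. For every $l\le r$,
$$\int_l^r v_{y,r}(t)\,dt\ge\frac{(r-l)^2}{80.6}.$$

## V. SELF-ENFORCING MODEL DIFFERENTIATION

### A. Overtaking

*Lemma 4:* If $x>0$ and at least two rivals have depth at most $x$, then
$$\frac3x\int_{x/12}^{5x/12}u(t)\,dt\ \ge\ \frac{401}{400}\,u(x).$$

The left side is the revenue from jumping to a uniformly random depth in $[x/12,\,5x/12]$. The jump does not depend on the number or the positions of the rivals. An organization can therefore make it without knowing what the server told the others.

### B. The Third-Best Law

*Theorem 1:* In the market of Section III, every self-enforcing mechanism has the following properties.

1) Almost surely, at least two organizations offer accuracy at least $A_1-12\Delta$.
2) Almost surely, total revenue is at most $20\Delta/3$, each organization earns at most $16\Delta/3$, and each type-$\theta$ customer obtains at least $\theta A_1-12\Delta$.
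3) Each organization $n\in\{1,2\}$ earns at least $(A_n-A_3)/81$ in expectation. This part holds for all acceptable mechanisms.

In particular,
$$\frac{A_1-A_3}{81}\ \le\ \mathbb E\sum_{n}R_n\ \le\ \frac{20\,(A_1-A_3)}{3}.$$

*Corollary 1:* If $A_1=A_2=A_3$, then under every self-enforcing mechanism, almost surely, the best model is offered undegraded at price zero and all revenues vanish.

Theorem 1 answers Question 1. Differentiation can separate the two best organizations, but only on the scale by which the third-best trails them. The other $N-3$ accuracies affect expected revenue by at most a constant factor. The narrow ladder in [1, Table VII] is thus not an accident of initialization. With $\Delta=0.26$ percentage points, every self-enforcing mechanism keeps two offers within $3.12$ points of the best model.

## VI. MODEL DIFFERENTIATION WITH COMMITMENT

*Example 1:* Let $N=3$ and $A_1=A_2=A_3=1$. Assign the depths $0,\frac12,1$ in uniformly random order. Each organization expects one third of $58/288$.

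A fixed depth $t$ faces the rival pairs $(\frac12,1)$, $(0,1)$, and $(0,\frac12)$ with equal probability. For $t\le\frac12$, Lemmas 1 and 2 bound the sum of the three revenues by
$$\min\left\{\tfrac{49}{288},\ \tfrac49\big(\tfrac12-t\big)\right\}+\tfrac{2t}9\le\tfrac{57}{288}.$$
For $t>\frac12$, (3) bounds the sum by $3/36$. The lottery is therefore acceptable. It earns $29/144$ in total, while every self-enforcing mechanism earns zero.

To describe this gain in general, define
$$T_c=\max_{3\le n\le N+1}e^{-c(n-3)}\,d_n .$$

*Theorem 2:* In the market of Section III, every acceptable mechanism has expected total revenue at most $12\,T_{1/50}$. Some acceptable mechanism has expected total revenue at least $T_8/81$.

The term $n=3$ in $T_c$ is the third-best gap. Commitment adds the gaps to all weaker models and to accuracy zero, with exponentially decreasing weights. When all $N$ accuracies equal $A$, the supremum of expected total revenue lies between $Ae^{-8(N-2)}/81$ and $12Ae^{-(N-2)/50}$.

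## VII. STABILITY OF FL COALITIONS

As in [1, Eq. (2)], there is one FL coalition $\mathcal S$. Its members obtain accuracies $A_n(\mathcal S)$, and each outsider has its local accuracy $A_n^l$. Fix an arbitrary mechanism for each possible coalition. Let $\Delta(\mathcal S)$ be the third-best gap under $\mathcal S$.

*Definition 2:* A coalition $\mathcal S$ is *internally stable* if there is no nonempty $\mathcal T\subsetneq\mathcal S$ whose members all earn strictly more in expectation when $\mathcal T$ replaces $\mathcal S$ and everyone else trains alone.

Under this convention for the remaining organizations, core stability implies internal stability. For $|\mathcal S|\ge3$, let
$$G(\mathcal S)=\max_{\mathcal T\subset\mathcal S,\ |\mathcal T|=2}\Big(\min_{n\in\mathcal T}A_n(\mathcal T)-\max_{m\notin\mathcal T}A_m^l\Big)$$
be the largest lead that two members can obtain by training as a pair.

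*Theorem 3:* In the market of Section III, the following statements hold.

1) If all the mechanisms are self-enforcing, every internally stable $\mathcal S$ with $|\mathcal S|\ge3$ satisfies $\Delta(\mathcal S)\ge G(\mathcal S)/432$.
2) Suppose that members of a coalition of size $k$ obtain accuracy $a(k)$ and outsiders obtain $a(1)$, where $a(1)<a(2)\le a(3)\le\cdots$.
   - With self-enforcing mechanisms, a coalition of at least two members is internally stable if and only if it is a pair.
   - With acceptable mechanisms, an internally stable coalition has at most $2+50\ln\frac{972}{a(2)-a(1)}$ members.

*Example 2:* Place the CIFAR-10 accuracies of [1, Table VIII] in the market of Section III. The grand coalition has $\Delta=0.05$ points. The pair $\{A,B\}$ obtains a lead of $84.11-57.90=26.21$ points. Since $432\cdot0.05<26.21$, no choice of self-enforcing mechanisms stabilizes the grand coalition.

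## VIII. DISCUSSIONS

### A. Outside Option and Other Utilities

Customers may be allowed to buy nothing, as in [2] and [7]. To model this, add two organizations with accuracy zero. They tie, and so they supply accuracy zero for free. The quantities $\Delta$ and $T_c$ do not change, so Theorems 1 and 2 hold as stated.

For utility $\theta w(A)-p$ with $w$ continuous and strictly increasing, both theorems hold with accuracies replaced by $w(A)-w(0)$.

### B. Limitations

The constants are not optimized, and the two exponents in Theorem 2 do not match. The proof of Lemma 4 uses uniform valuations, and we do not know whether the law holds for all log-concave densities. Repeated interaction is outside the model.

Theorem 3 depends on the convention in Definition 2. Suppose instead that three remaining members keep training together and share the best model. Corollary 1 then gives the breakaway group zero revenue as well.

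## IX. CONCLUSION

With uniform valuations and zero costs, self-enforcing model differentiation changes the source of revenue from the gap to the second-best model to the gap to the third-best. It can therefore support a pair of equal collaborators, but three equal leaders earn nothing. Advance commitment weakens this limit, although its value decays exponentially in the number of equal leaders.

## APPENDIX

### A. Proof of Lemma 1

Label the organizations by rank, and let $g_i=z_{i+1}-z_i$. Call an organization *active* if no two organizations share a depth at or above its own.

Consider a pure price equilibrium. If an active organization has only positive prices above it, a small positive price wins it an interval of types. By induction, all active organizations have positive prices and positive revenues.

Next consider the first shared depth, if there is one. If all prices there were positive, each organization there could earn a positive amount in the same way. They would then all sell at one price, and undercutting would be profitable. So one of them charges zero, and all inactive organizations earn zero. We may set their prices to zero.

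An active organization $i$ has demand $\sigma_{i-1}-\sigma_i$, where $\sigma_i=(p_i-p_{i+1})/g_i$, $\sigma_0=1$, and $\sigma_N=0$. Its first-order condition is
$$\frac{p_{i-1}-2p_i}{g_{i-1}}=\frac{2p_i-p_{i+1}}{g_i}.\tag{4}$$
Here the left side is read as $1$ for $i=1$, and the right side as $0$ for $i=N$.

In words, $2p_1=p_2+g_1$, $2p_N=p_{N-1}$, and every other $2p_i$ is a weighted average of the two neighboring prices. These equations, for the active $i$, define a contraction on nonnegative vectors. They have a unique solution, and it is positive.

At this solution, with $1/g_0=1/g_N=0$,
$$\sigma_{i-1}-\sigma_i=p_i\Big(\frac1{g_{i-1}}+\frac1{g_i}\Big)>0,\qquad R_i=p_i^2\Big(\frac1{g_{i-1}}+\frac1{g_i}\Big).\tag{5}$$
The cutoffs are therefore ordered in $[0,1]$. Each demand is the positive part of a concave nonincreasing function of the organization's own price, so (4) is sufficient for a best response. Inactive organizations cannot earn anything. This proves existence, uniqueness of revenues, and homogeneity.

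Prices decrease with rank, so (4) gives
$$p_{i+1}\le p_i/2.\tag{6}$$
Demands are at most one, so (5) gives $R_i\le p_i\le g_i$. This proves part 1.

Part 2 is immediate if $g=0$. Otherwise, (4) and (6) show that the top organization's demand $q=p_1/g$ lies in $[\frac12,\frac23]$. It earns $q^2g$. The others together earn at most $(1-q)p_2=(1-q)(2q-1)g\le g/9$. Part 2 follows.

For continuity, let profiles converge to $\boldsymbol x$, and pass to a subsequence with a fixed order and convergent prices. Since $p_i\le g_i$, the prices and revenues of the organizations that are inactive at $\boldsymbol x$ tend to zero. For the others, (4) and (5) pass to the limit, and uniqueness identifies that limit. ∎

### B. Proof of Lemma 2

*Part 1.* Let $b=y_1-t$. The lower bound is in Lemma 1. If $y_1=y_2$, then $u=b/4$.

Otherwise, let $p$ be the organization's price and $p'$ that of its best rival. The equations (4) of the deeper rivals fix their prices as multiples of $p'$, independently of $t$. So the best rival's equation reads $(p-2p')/b=\beta p'$, with $\beta>0$ independent of $t$. Together with $2p-p'=b$, this gives
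$$u=b\left(\frac{2+\beta b}{3+2\beta b}\right)^2.$$
The elasticity of $u$ in $b$ is $1-2\beta b/((2+\beta b)(3+2\beta b))>0$.

*Part 2.* Let $P_i$ be the price of the $i$th rival. We claim that, for $i\le j$, the left side of its equation (4) equals $I_i-\alpha_iP_i$. This holds for $i=1$.

Assume it for $i$, and let the next organization be at distance $h$ with price $P$. Then (4) gives $P_i=(I_ih+P)/(2+\alpha_ih)$, and so
$$\frac{P_i-2P}{h}=\frac{I_i}{2+\alpha_ih}-\frac{3+2\alpha_ih}{h(2+\alpha_ih)}\,P.\tag{7}$$
Taking $h=h_i$ proves the claim.

Now let $a=t-y_j$ and $b=y_{j+1}-t$. Put $\mu=(3+2\alpha_ja)/(2+\alpha_ja)\in[\frac32,2]$. By (6), the right side of our organization's equation (4) is $\nu p/b$ for some $\nu\in[\frac32,2]$. By (7), its left side is $I_j/(2+\alpha_ja)-\mu p/a$. Solving for $p$ and using (5), we obtain
$$u(t)=U_j(t)\,\frac{1-s}{(1-s+s\nu/\mu)^2}.$$
This also holds when $b=\infty$ and $s=0$.

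Since $\nu/\mu\in[\frac34,\frac43]$, the fraction lies between $\chi(s)$ and $(1-s)/(1-s/4)^2$. Moreover,
$$\frac{1-s}{(1-s/4)^2}\le1-\frac s2,\tag{8}$$
because $(1-s/2)(1-s/4)^2\ge(1-s/2)^2\ge1-s$. This proves (1). For $j=1$ we have $\mu=\frac32\le\nu$, which gives the additional bound.

*Part 3.* Write $a=t-y_j$, $h=h_j$, and $\rho=h/a$. Substituting the recursion gives
$$U_{j+1}(t)=\frac{I_j^2h^2(a-h)}{\big(6a+\alpha_jh(4a-h)\big)^2}\le\frac{I_j^2h^2}{4a(3+2\alpha_jh)^2}\cdot\frac{1-\rho}{(1-\rho/4)^2}.$$
The last factor is at most one by (8). The second inequality in (2) holds because $h/(3+2\alpha_jh)$ increases in $h$, and $h\le a$. ∎

### C. Proof of Lemma 3

For $w\in[0,1]$, put
$$J(w)=\int_w^1s\chi(s)\,ds=9\Big(7\ln\frac4{3+w}+2+w-\frac{12}{3+w}\Big).$$
We will use the values
$$J(0)>0.12397,\quad J(\tfrac14)>0.1005,\quad J(\tfrac13)>0.0862,\quad J(\tfrac12)>0.0553.\tag{9}$$

If no rival has depth less than $r$, then $u(t)\ge(r-t)/4\ge v_{y,r}(t)$. Otherwise $y_1=y$ and $y_2\ge r$. For $t<y$, apply part 1 of Lemma 2. For $y<t<r$, (1) and the monotonicity of $\chi$ give
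$$u(t)\ge\chi\Big(\frac{t-y}{r-y}\Big)\frac{t-y}9=v_{y,r}(t).$$

If $y\ge l$, the integral equals $(y-l)^2/8+(r-y)^2J(0)/9$. Since $9/J(0)<72.6$, the Cauchy–Schwarz inequality bounds it below by $(r-l)^2/80.6$. If $y<l$, then $v_{y,r}\ge v_{l,r}$ on $(l,r)$, because $s/(3+s)^2$ increases on $[0,1]$. ∎

### D. Proof of Lemma 4

By homogeneity, take $x=12$. With $Q=u(12)$, we must show
$$\int_1^5u(t)\,dt\ge4.01\,Q.$$
We may assume $Q>0$. Then the rivals of depth at most $12$ have distinct depths, and none has depth exactly $12$. With $\rho=h_1/(12-y_1)$,
$$Q\le U_2(12)=\frac{(12-y_1)\,\rho^2(1-\rho)}{36}\le\frac4{81}.\tag{10}$$

*Step 1: A gap that ends above depth 5.* Suppose $y_{j+1}<5$, and put $V=I_jh_j/(3+2\alpha_jh_j)$. By (2), $Q\le V^2/(4(12-y_j))$.

For $t=y_j+sh_j$ with $0<s<1$, we have $U_j(t)\ge V^2s/h_j$. Hence (1) gives
$$u(t)\ge4(12-y_j)\,Q\,\frac{s\chi(s)}{h_j}.$$
Integrating over the whole gap yields
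$$\int_{y_j}^{y_{j+1}}u\ge4(12-y_j)J(0)\,Q.\tag{11}$$
If $y_j\le1<z=y_{j+1}$, the interval $(1,z)$ contains all points with $1/z<s<1$. Therefore
$$\int_1^zu\ge F_1(z)\,Q,\qquad F_1(z)=44\,J(1/z).\tag{12}$$

*Step 2: The gap that reaches depth 5.* Suppose $j\ge2$ and $y=y_j<5\le y_{j+1}$. The function $U_j(t)$ is proportional to $(t-y)/(t-y+\ell)^2$, where $\ell=3/(2\alpha_j)\le h_{j-1}\le y$. For $y<t<5$, the ratio $(12-y+\ell)/(t-y+\ell)$ decreases in $\ell$. Hence
$$\frac{U_j(t)}{U_j(12)}\ge\frac{144\,(t-y)}{(12-y)\,t^2}.$$
Let $w=(t-y)/(5-y)$. We claim that
$$u(t)\ge K(w)\,\frac{144\,(t-y)}{(12-y)\,t^2}\,Q\tag{13}$$
for a nonincreasing function $K$ with $K(3/5)\ge1$ and $\int_0^12wK(w)\,dw\ge0.99$.

- If $y_{j+1}<12$, then $Q\le U_j(12)/4$ by (2), and $u(t)\ge\chi(w)U_j(t)$ by (1). Take $K=4\chi$. Then $K(3/5)=10/9$, and the integral is $8J(0)>0.99$.
- If $y_{j+1}>12$, put $\rho=(12-y)/h_j\in[0,1)$. By (1), $Q\le(1-\rho/2)U_j(12)$. Also $s=(t-y)/h_j\le5\rho w/12$, and $\chi(s)\ge1-5s/3$. Take $K(w)=(1-25\rho w/36)/(1-\rho/2)$. Then $K(3/5)\ge1$, and the integral is $(1-25\rho/54)/(1-\rho/2)\ge1$.

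If $y\le1$, then $w\le3/5$ for $t\le3$. So (13) gives
$$\int_1^3u\ge\frac{144}{11}\,Q\int_1^3\frac{t-1}{t^2}\,dt=\frac{144}{11}\Big(\ln3-\frac23\Big)Q>5Q.\tag{14}$$

If $y=z\in(1,5)$, apply Chebyshev's integral inequality, with weight $t-z$, to the nonincreasing functions $K(w)$ and $t^{-2}$. This gives
$$\int_z^5u\ge F_2(z)\,Q,\qquad F_2(z)=0.99\int_z^5\frac{144\,(t-z)}{(12-z)\,t^2}\,dt=\frac{142.56}{12-z}\Big(\ln\frac5z-1+\frac z5\Big).\tag{15}$$

The function $F_1$ increases. The function $F_2$ decreases, as its integral form shows. Using (9), we obtain the following lower bounds.

| Range of $z$ | $F_1(z)\ge$ | $F_2(z)\ge$ | $F_1(z)+F_2(z)\ge$ |
|---|---|---|---|
| $[1,2]$ | $0$ | $4.50$ | $4.50$ |
| $[2,3]$ | $2.43$ | $1.75$ | $4.18$ |
| $[3,4]$ | $3.79$ | $0.41$ | $4.20$ |
| $[4,5]$ | $4.42$ | $0$ | $4.42$ |

*Step 3: Cases.*

1) *$y_2\ge5$.* Lemma 3 and (10) give $\int_1^5u\ge16/80.6>4.01\cdot4/81\ge4.01\,Q$.
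2) *$y_2<5$, and no rival lies in $(1,5)$.* Apply (14).
3) *$y_2<5$, and exactly one rival lies in $(1,5)$, at depth $z$.* It is not the top rival, and the preceding rival has depth at most $1$. Add (12) and (15), and use the table.
4) *At least two rivals lie in $(1,5)$.* Let $z<z'$ be the first two. If $z\le3$, then (11) gives $\int_z^{z'}u>4.4\,Q$. If $z>3$ and $z=y_1$, then $\int_1^3u\ge\int_1^3(3-t)/4\,dt=\frac12>10\,Q$. If $z>3$ and $z\ne y_1$, then (11) and (12) give $\int_1^{z'}u>(3.4+3.7)\,Q$.

These cases are exhaustive. ∎

### E. Proof of Theorem 1 and Corollary 1

*Part 1.* Let $Z$ be the event that two organizations share a depth at most $\Delta$. On $Z$ we have $z_2\le\Delta$, so we may assume that $Z^c$ has positive probability. Let $M$ be the essential supremum of $\max\{x_1,x_2,x_3\}$ on $Z^c$. It suffices to prove $M\le12\Delta$.

Suppose $M>12\Delta$. Choose $0<\varepsilon\le M/300$ with $M-\varepsilon>12\Delta$. For some $n\le3$, the event $E=\{M-\varepsilon<x_n\le M\}$ satisfies $\Pr(E\cap Z^c)>0$. Organization $n$ can tell from its own recommendation whether $E$ occurs.

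On $E$, let it jump to a uniform depth in $[x_n/12,\,5x_n/12]$. This is feasible because $x_n/12>\Delta\ge d_n$. Let $\bar u$ be its revenue averaged over the jump. We claim that $\bar u\ge\frac{401}{400}u(x_n)$ almost surely on $E$.

- On $Z$, two rivals share a depth above $x_n$, so $u(x_n)=0$.
- On $Z^c$, the other two organizations in $\{1,2,3\}$ have depth at most $M$, so $y_2\le M$. If $y_2\le x_n$, Lemma 4 applies.
- In the remaining case, $x_n<y_2\le M$. Then $u(x_n)\le\varepsilon$ by Lemma 1, while Lemma 3 gives $\bar u\ge x_n/243\ge299\varepsilon/243$.

The jump cannot be profitable, so $\mathbb E[\mathbb 1_E\,u(x_n)]=0$.

Now consider a second deviation: on $E$, choose a uniform depth in $[\Delta,M]$. On $Z^c$, no two rivals share a depth at most $\Delta$. By Lemma 1, $u$ is then positive on an interval immediately to the right of $\Delta$. This deviation earns a positive expected amount on $E$, where obeying earns zero. This is a contradiction.

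*Part 2.* We have $g\le z_2\le12\Delta$, so Lemma 1 gives the revenue bounds. A customer who buys the cheapest offer at depth $z_1$ obtains at least $\theta A_1-z_1-2g/3\ge\theta A_1-z_2$.

*Part 3.* Let $n\in\{1,2\}$ with $d_n<\Delta$; otherwise there is nothing to prove. At most one rival of $n$ can have depth less than $\Delta$. By Lemma 3, a uniform depth in $[d_n,\Delta]$ earns at least $(\Delta-d_n)/81$ against every profile.

Corollary 1 is the case $\Delta=0$. ∎

### F. Proof of Theorem 2

We may assume $A_1>0$.

*Upper bound.* Put $c=1/50$ and $T=T_c$. Let $r_n$ be the expected revenue of organization $n$, and let $r=\sum_nr_n$. To each $n\in\{3,\dots,N\}$, assign the interval
$$\big[Te^{c(n-3)},\,Te^{c(n-2)}\big]\cap[0,d_{N+1}].$$
By the definition of $T$, this interval is feasible for $n$, and together the intervals cover $[T,d_{N+1}]$.

In any profile and for any $n$, all rivals of $n$ have depth at least $z_2$, except possibly one at $z_1$. Acceptability and Lemma 3 therefore give
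$$r_n\ge\mathbb E\big[v_{z_1,z_2}(t)\,\mathbb 1_{t<z_2}\big]$$
for every feasible $t$.

Integrate this against $dt/t$ over the interval of $n$, which has measure at most $c$. Summing over $n$ and using $1/t\ge1/z_2$, we obtain
$$cr\ \ge\ \mathbb E\Big[\mathbb 1_{z_2>T}\,\frac{(z_2-T)^2}{81\,z_2}\Big]\ \ge\ \frac{\mathbb Ez_2-2T}{81}.$$
Lemma 1 gives $\mathbb Ez_2\ge9r/5$. Hence $(1.8-1.62)\,r\le2T$, and so $r\le12T$.

*Lower bound.* Put $T=T_8$. If $T=d_3$, take any mixed Nash equilibrium and use part 3 of Theorem 1. Otherwise, the maximum defining $T$ is attained at an index $k+1$ with $3\le k\le N$. Define
$$B_n=\Big[Te^{8(n-3)},\ \tfrac12Te^{8(n-2)}\Big]\quad(3\le n\le k),\qquad B_2=B_3 .$$
Every $y\in B_n$ satisfies $y\ge d_n$, $y\ge T\ge d_3$, and $2y\le d_{k+1}$.

Draw a pair $(n,y)$, with $2\le n\le k$ and $y\in B_n$, from the density $\kappa/y^2$, where $\kappa$ is the normalizing constant. Assign depths as follows.

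- Organization 1 takes depth $0$.
- Organization $n$ takes depth $y$.
- Every other $m\le k$ takes depth $\max\{2y,d_m\}$. At least one of organizations 2 and 3 is then at depth exactly $2y$.
- The organizations $m>k$ act independently of the draw. They play a mixed equilibrium of the game among themselves whose payoffs are averaged over the draw. It exists by [14].

The organizations $m>k$ have no profitable fixed deviation by construction. Their depths are at least $d_{k+1}\ge2y$.

The two best rivals of organization 1 are at $y$ and $2y$. It earns at least $y/4$. By part 1 of Lemma 2, no depth $t<y$ is better. By (3), any depth $t\ge y$ earns at most $y/36$.

Now fix $m\in\{2,\dots,k\}$. When $n=m$, Lemma 3 shows that it earns at least $v_{0,2y}(y)=2y/49$. Its expected revenue is therefore at least
$$\frac{2\kappa}{49}\int_{B_m}\frac{dy}y=\frac{2\kappa}{49}(8-\ln2)>0.29\,\kappa .$$

Suppose that $m$ deviates to a fixed depth $t$. At $t=0$ it earns nothing, so let $t>0$. Its two best rivals are at $(0,y)$ when $n\ne m$, and at $(0,2y)$ when $n=m$. Each $y$ belongs to at most two of the intervals $B_n$. By (3), the deviation earns at most
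$$\kappa\int_0^\infty\Big[2\,y\,f\Big(\frac ty\Big)+2y\,f\Big(\frac t{2y}\Big)\Big]\frac{dy}{y^2}=4\kappa\int_0^\infty\frac{f(s)}s\,ds=4\kappa\Big(\frac1{18}+\frac1{72}\Big)<0.28\,\kappa .$$
The mechanism is therefore acceptable. Organization 1 alone earns at least $T/4$. ∎

### G. Proof of Theorem 3

*Part 1.* We may assume $G=G(\mathcal S)>0$. Let $\mathcal T$ attain the maximum in its definition. Under $\mathcal T$, its two members have the two best models, and each leads the third-best by at least $G$. By part 3 of Theorem 1, each earns at least $G/81$.

Under $\mathcal S$, each earns at most $16\Delta(\mathcal S)/3$. So $\mathcal T$ blocks $\mathcal S$ if $432\,\Delta(\mathcal S)<G$.

*Part 2.* For $|\mathcal S|=k\ge3$, we have $\Delta(\mathcal S)=0$ and $G=a(2)-a(1)>0$. With self-enforcing mechanisms, part 1 shows that $\mathcal S$ is not internally stable. If a member leaves a pair, all $N\ge3$ accuracies equal $a(1)$, and it earns zero by Corollary 1. So pairs are internally stable.

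With acceptable mechanisms, each member of a breakaway pair still earns at least $G/81$. Under $\mathcal S$ we have $d_1=\dots=d_k=0$, so Theorem 2 bounds total revenue by $12e^{-(k-2)/50}$. Internal stability thus requires $G/81\le12e^{-(k-2)/50}$, which is the stated bound on $k$. ∎
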